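# A Sparsity Threshold for the Null Distribution of the $L^1$-norm Statistic in Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L^1$-norm test for an embedded subgraph is calibrated by treating the dominant eigenvector of the centered adjacency matrix as uniform on the sphere. We determine when this calibration is correct. For an Erdős–Rényi graph on $n$ vertices with mean degree $d\ge n^{\epsilon}$, it is correct if and only if $d\gg\sqrt n$. When $d\ll\sqrt n$ the probability of false alarm tends to one. The cause is a relative bias of $-9/(8d)$ in the statistic. For $d\ge n^{1/3+\epsilon}$ we prove a central limit theorem with the corrected mean, and we show that dividing each entry by the $3/2$ power of its degree removes the bias. No hypothesis on the eigenvector is needed.

**Index Terms**

Subgraph detection, sparse random matrices, eigenvector fluctuations, false alarm probability

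## 1 Introduction and Notation

We study the null distribution of $\chi=\|u\|_1$, where $u$ is the dominant unit eigenvector of the centered adjacency matrix of an Erdős–Rényi (ER) graph. Miller et al. [2, 3] proposed small eigenvector $L^1$-norms as evidence of an anomalous subgraph, and the difficulty of calibrating such tests is discussed in [4]. Kadavankandy, Cottatellucci and Avrachenkov [1] assumed that $u$ is Haar distributed and deduced that

$$\chi-\mu_{(0)}\xrightarrow{\mathcal D}\mathcal N(0,\sigma_{(0)}^2),\qquad \mu_{(0)}=\sqrt{2n/\pi},\quad \sigma_{(0)}^2=1-3/\pi. \tag{1}$$

They state (1) without restricting the density, and their analysis of the alternative allows mean degrees $d\gg\log^6n$. We ask how dense the graph must be for (1) to be true.

Known universality results do not answer this. For sparse graphs, a fixed number of eigenvector projections is asymptotically Gaussian for all $d\ge n^\epsilon$, both in the bulk [5] and at the edge [6]. For dense Wigner matrices there are also limit laws for quadratic forms of an eigenvector [6–8] and for its largest entry [9–11]. If the matrix entries have smooth densities, $n^{1/4-\epsilon}$ entries of an eigenvector are jointly Gaussian [9]. But (1) concerns a nonsmooth function of all $n$ entries, at relative precision $n^{-1/2}$. We show that universality fails at this precision.

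We make three contributions. First, we prove a Central Limit Theorem (CLT) for $\chi$ with centering $\mu_{(0)}(1-\frac9{8d})$. Second, we show that (1) holds exactly when $d\gg\sqrt n$, and we compute the false alarm probability across the transition. Third, we show that a reweighting by degrees restores (1) below the threshold.

The constants have a heuristic explanation. A vertex of degree $Dd$ receives from its neighbours a sum whose standard deviation is proportional to $\sqrt D$. At the spectral edge it amplifies this sum by $1/(2-D)$. Its entry therefore has scale $\sqrt D/(2-D)\approx D^{3/2}$. Since $D$ has variance about $1/d$, mixing over scales lowers the $L^1$-norm by the fraction $\frac12(\frac32)^2/d$.

The link between eigenvector moments and such local quantities is familiar from cavity calculations in physics [12, 13]. Our proof uses a moment expansion in the spirit of fluctuation averaging [14], together with classical Edgeworth and smoothing arguments. Its main step is a factorization estimate for the entries of a single eigenvector, which is strong enough to be summed over all vertices.

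**Notation:**

The Euclidean norm is $\|\cdot\|$, and $Z$ is a standard Gaussian variable. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^{\delta}Y$ w.o.p. for every fixed $\delta>0$. By a diagonal argument, this is equivalent to $|X|\le LY$ w.o.p. for some deterministic $L=n^{o(1)}$. Constants $c,C>0$ may vary between occurrences.

Section 2 states the problem. Section 3 gives the corrected test and the main theorem. Section 3.1 collects the spectral estimates we need, and Section 3.2 contains the proof. Section 4 evaluates the false alarm formula, and Section 5 concludes.

## 2 The calibration problem and Problem Statement

We use the null hypothesis $\mathcal H_0$ of [1], which allows self-loops. The adjacency matrix $A$ is symmetric, with independent Bernoulli($p$) entries on and above the diagonal. Let $J$ be the all-ones matrix, and put

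$$d=np,\qquad q=\sqrt{np(1-p)},\qquad H=(A-pJ)/q .$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Let $u$ be a unit eigenvector for $\lambda_1$, with its sign chosen by a fair coin, and let $d_i=\max(1,\sum_jA_{ij})$. For a fixed $\beta\in\mathbb R$ define

$$x=\sqrt n\,u,\qquad \tilde x_i=(d_i/d)^{-\beta}x_i,\qquad \chi_\beta=\frac{\|\tilde x\|_1}{\|\tilde x\|},\qquad \delta_\beta=\frac{(3-2\beta)^2}{8d}.$$

Thus $\chi_0=\chi$. We want the law of $\chi_\beta$ under $\mathcal H_0$. All probabilities below refer to $\mathcal H_0$.

## 3 Algorithm and Analysis

**Algorithm: Calibrated Subgraph Detection**

- *Input*: $A$, $p$, an exponent $\beta$, and a level $p_{FA}\in(0,1)$.
- Compute the dominant eigenvector of $A-pJ$, the degrees, and $\chi_\beta$.
- Report a subgraph if $\chi_\beta<\mu_{(0)}(1-\delta_\beta)+\sigma_{(0)}\Phi^{-1}(p_{FA})$.

Here $\Phi$ is the distribution function of $Z$. The test of [1] takes $\beta=0$ and omits $\delta_0$. In the following conditions $\epsilon>0$ is fixed and arbitrarily small.

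**Condition 1** $\quad n^\epsilon\le d\le n/2$.

**Condition 2** $\quad d\ge n^{1/3+\epsilon}$.

*Discussion of the Conditions:* Condition 1 is assumed throughout. It is the range of the eigenvalue estimates that we quote. Condition 2 makes the errors in our expansion smaller than the Gaussian fluctuation. The transition at $d\asymp\sqrt n$ lies inside both ranges.

**Theorem 1** *Assume Condition 1 and fix $\beta\in\mathbb R$.*

*(a) Under Condition 2,*
$$\chi_\beta-\sqrt{\frac{2n}{\pi}}\Big(1-\frac{(3-2\beta)^2}{8d}\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,1-\frac3\pi\Big).$$

*(b) If $d=o(\sqrt n)$, then $d\,(1-\chi_\beta/\mu_{(0)})\to(3-2\beta)^2/8$ in probability.*

**Corollary 1** *Under Condition 1, the law (1) holds if and only if $d/\sqrt n\to\infty$. The test of [1] with nominal level $p_{FA}$ has false alarm probability*

$$\Phi\Big(\Phi^{-1}(p_{FA})+\frac98\sqrt{\frac2{\pi-3}}\;\frac{\sqrt n}{d}\Big)+o(1). \tag{2}$$

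*If Condition 2 also holds, the calibrated algorithm has false alarm probability $p_{FA}+o(1)$, and $\chi_{3/2}$ satisfies (1).*

*Proof:* Pass to subsequences. Apply part (a) if $d\ge n^{2/5}$. If $d<n^{2/5}$, part (b) gives $\chi-\mu_{(0)}\to-\infty$ in probability. The last sentence of the corollary follows from part (a). $\square$

### 3.1 Spectral estimates under $\mathcal H_0$

We use two small parameters,

$$\omega=\max(n^{-1/6},q^{-1}),\qquad \rho=\max(n^{-1/3},q^{-1}).$$

They satisfy $n^{-1/3}\le\omega^2\le\rho\le\omega\le n^{-c}$. Let $G(z)=(H-z)^{-1}$ and $\eta=\operatorname{Im}z$. Let $m_{sc}$ be the Stieltjes transform of the semicircle law. We quote the following results.

**Theorem 2** *Under Condition 1 the following hold.*

*(a) ([14]; [6, Corollary 1.5]) All entries of all unit eigenvectors are $O_\prec(n^{-1/2})$, and $\sum_au_a\prec1$. Simultaneously for bounded $z$ with $\eta\ge n^{-2/3}$,*
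$$G_{aa}(z)-m_{sc}(z)\prec q^{-1}+\sqrt{\operatorname{Im}m_{sc}(z)/(n\eta)}+(n\eta)^{-1}.$$

*(b) ([15, Theorems 1.4 and 2.1, Proposition 2.6]) There is a random probability measure with square root edges whose Stieltjes transform solves $1+z\tilde m+\tilde m^2+q^{-2}Q(\tilde m)=0$. Here $Q$ is a polynomial of bounded degree with coefficients $O_\prec(1)$. There is a random $\mathcal L$ within $O_\prec(q^{-6}+n^{-2/3})$ of both $\lambda_1$ and the upper edge of this measure. For small fixed $\delta>0$, at $z=\mathcal L+\mathrm in^\delta\omega^4$,*
$$n^{-1}\operatorname{Tr}G(z)-\tilde m(z)\prec(n\eta)^{-1}+(n\eta)^{-1/2}q^{-3/2}.$$

*(c) (Rigidity and edge universality, [16]) For fixed $\delta>0$, w.o.p. $\lambda_1-\lambda_k\ge c(k/n)^{2/3}$ for all $k\ge n^\delta$. Moreover, $n^{2/3}(\lambda_1-\lambda_2)$ has the same limit law as for the Gaussian Orthogonal Ensemble. This law has no atom at $0$.*

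The papers [15, 16] assume a lower bound on the fourth cumulant, which holds for $p\le1/10$. For larger $p$, $H$ is a Wigner matrix, and (b) and (c) follow from [17, 18] with $Q=0$ and $\mathcal L=2$.

Let $R_H$ be the inverse of $\lambda_1-H$ on $u^\perp$, extended by $R_Hu=0$. Put $\Gamma(H)=n^{-4/3}\operatorname{Tr}R_H^2$, with $\Gamma=\infty$ if $\lambda_1=\lambda_2$.

**Lemma 1** *We have $\lambda_1-2\prec\rho^2$. If $L=n^{o(1)}$, then on the event $\{\lambda_1-\lambda_2\ge n^{-2/3}/L\}$,*
$$\Gamma(H)\prec1,\qquad (R_H)_{aa}-1\prec\rho,\qquad n^{-1}\operatorname{Tr}R_H-1\prec\omega^2 .$$

*Proof:* Solve the equation in Theorem 2(b) for $z$. The edge is the value of $-1/m-m-q^{-2}Q(m)/m$ at a nondegenerate critical point $m=-1+O_\prec(q^{-2})$. So the edge equals $2+O_\prec(q^{-2})$, which gives the first claim. It also follows that $n^{-1}\operatorname{Tr}G(z)+1\prec n^\delta\omega^2$ at the point $z$ of Theorem 2(b).

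On the stated event, Theorem 2(c) shows that $t_k=\lambda_1-\lambda_k$ satisfies $1/t_k\prec(n/k)^{2/3}$ for $k\ge2$. Hence $\Gamma\prec1$. If $\eta\ge n^{-2/3}$ and $|z-\lambda_1|\le2\eta$, delocalization gives

$$(R_H)_{aa}+G_{aa}(z)\prec\frac1{n\eta}+\frac1n\sum_{k\ge2}\frac{\eta}{t_k(t_k+\eta)}\prec\sqrt\eta .$$

For the trace, use the point $z$ above; $\delta$ is arbitrary. For the diagonal entries, use Theorem 2(a) at $z=\lambda_1+\mathrm in^{-2/3}$, where $m_{sc}(z)+1\prec\rho$. $\square$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We exclude small gaps with the cutoff

$$\theta=\vartheta(\Gamma(H)/L).$$

The results below hold for every deterministic $L$ with $1\le L\le n^{o(1)}$. By Lemma 1 and Theorem 2(c), some such $L$ satisfies $\mathbb P(\Gamma\le L)\to1$. Since $\theta$ does not depend on the vertex labels, the $\tilde x_i$ remain exchangeable under the weight $\theta$.

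### 3.2 Distribution of $\chi_\beta$ under $\mathcal H_0$

*Proof of Theorem 1:* Choose $L$ with $\mathbb P(\Gamma\le L)\to1$. Let $\psi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f_K$ be the convolution of $|v|$ with $K\psi(Kv)$. Set $\ell=\log n$, $N=\omega^{-7/4}$ and

$$g(v)=f_\ell(v)-\sqrt{2/\pi}\,\Big(\frac{1+v^2}2-\delta_\beta\Big). \tag{3}$$

Writing $\|\tilde x\|^2=n(1+\varsigma)$, we have

$$n^{-1/2}\|\tilde x\|_1=\mu_{(0)}(1+\varsigma/2-\delta_\beta)+T_1+T_2+T_3 .$$

The three terms are estimated in the following subsections.

- $T_1=n^{-1/2}\sum_ig(\tilde x_i)$ converges to $\mathcal N(0,\sigma^2_{(0)})$ under Condition 2. In general, $T_1\prec1+\sqrt n\,\omega^2\rho$ and $\varsigma\prec\omega^2$ on $\{\Gamma\le L\}$. This is Lemma 5.
- $T_2=n^{-1/2}\sum_i(f_N-f_\ell)(\tilde x_i)$ tends to $0$ in probability, by Lemma 7.
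- $T_3=n^{-1/2}\sum_i(|\tilde x_i|-f_N(\tilde x_i))$ satisfies $\mathbb E\,\theta|T_3|\prec\sqrt n\,\omega^{7/2}$, also by Lemma 7.

Dividing by $\sqrt{1+\varsigma}$ gives, on $\{\Gamma\le L\}$,

$$\chi_\beta=\mu_{(0)}(1-\delta_\beta)+(1+O_\prec(\omega^2))(T_1+T_2+T_3)+O_\prec(\sqrt n\,\omega^4).$$

Under Condition 2 we have $\omega=n^{-1/6}$, and (a) follows. Part (a) implies (b) when $d\ge n^{2/5}$. When $d<n^{2/5}$, each of $n^{-1/2}$, $\omega^2\rho$ and $\omega^{7/2}$ is at most $n^{-c}/d$, so (b) follows from the same display. $\square$

#### 3.2.1 Averaging over finitely many rows

Fix $r$ and separate the first $r$ vertices:

$$H=\begin{pmatrix}B&h^T\\ h&M\end{pmatrix},\qquad h=(h_1,\dots,h_r).$$

Indices $i,j$ refer to these vertices and $a,a'$ to the others. Let $\mu=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$. Let $y$ be its dominant eigenvector, with $\|y\|^2=n$ and a fair random sign. Put

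$$R=R_M,\qquad \xi_i=\langle h_i,y\rangle .$$

We may take the sign of $x$ to be the one aligned with $y$, since this sign is still fair given $H$.

Using the restriction of $u$ as a test vector for $M$ gives $0\le\lambda_1-\mu\prec1/n$. Interlacing gives $\mu_2\le\lambda_2$. Therefore, w.o.p., $\theta\ne0$ implies $\mu-\mu_2\ge n^{-2/3}/(2L)$.

Up to a factor $1+O(1/n)$, $M$ is a matrix of our model on $n-r$ vertices. Let $\mathcal E$ be the event that $(M,y)$ satisfies the eigenvector bounds of Theorem 2(a) and the bounds of Lemma 1, with a suitable deterministic factor $n^{o(1)}$. Then $\mathbb P(\theta\neq0,\mathcal E^c)$ is negligible.

We write $\mathbb E'$ for expectation given $(M,y)\in\mathcal E$, and all conditional bounds are uniform on $\mathcal E$. Whenever we prove a further bound for $x$ on $\{\Gamma\le L\}$ for every $L$, we may apply it to $M$ and add it to $\mathcal E$. Every variable that we integrate is polynomially bounded in $n$, so events of negligible probability can be ignored.

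**Definition 1** *A smooth function $g=g_n$ is admissible if $|g^{(k)}(v)|\le n^{o(1)}(1+|v|)^C$ for each $k\ge0$, with $C$ independent of $k$. It has order $s\geq0$ if*
$$\mathbb E[Z^jg(Z)]\prec\rho^{\lceil(s-j)/2\rceil}\qquad(0\le j<s).$$

If $g$ has order $s\ge1$, then $vg(v)$ and $g'(v)$ have order $s-1$, by Gaussian integration by parts.

**Definition 2** *A form is an expression of one of two types, with coefficients determined by $(M,y)$.*

- *A linear form is $\langle b,h_i\rangle$, where $\|b\|_\infty\prec1$ and $\langle b,y\rangle\prec n\rho$.*
- *A quadratic form is $h_i^TXh_j$, where $X$ is symmetric, has zero diagonal if $i=j$, and satisfies*
$$\max_{a,a'}|X_{aa'}|\prec q^2,\qquad \max_a\sum_{a'}X_{aa'}^2\prec n,\qquad \|Xy\|_\infty\prec n\rho^2 .$$

The next lemma says that forms are nearly independent of $\xi$. Its stronger version uses the following bound, which is established in the proof of Proposition 1:

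$$n^{-1}\textstyle\sum_ay_a^3\prec\rho. \tag{4}$$

**Lemma 2** *Let $P$ be a product of a bounded number of forms. For $z\in\mathbb C^r$ write $\mathbb E'[Pe^{z\cdot\xi}]=e^{z\cdot z/2}\sum_{m\in\mathbb N^r}c_mz^m$. Then $c_m\prec\prod_i\rho^{\lceil m_i/3\rceil}$, and under (4), $c_m\prec\prod_i\rho^{\lceil m_i/2\rceil}$. For admissible $g_i$ and any $D$, there is a constant $K$ such that*

$$\mathbb E'\Big[P\prod_ig_i(\xi_i)\Big]=\sum_{|m|\le K}c_m\prod_i\mathbb Eg_i^{(m_i)}(Z)+O(n^{-D}). \tag{5}$$

*If $g_i$ has order $s_i$, and either all $s_i\le2$ or (4) holds, then (5) is $O_\prec(\prod_i\rho^{\lceil s_i/2\rceil})$.*

*Proof:* The cumulant generating function of an entry of $h$ is

$$F(z)=\log(1-p+pe^{z/q})-pz/q=\sum_{l\ge2}\kappa_lz^l/l!.$$

It is analytic and $O(p)$ on $|z|\le q/2$. Thus $\kappa_2=1/n$ and $|\kappa_l|\le C^l\,l!\,n^{-1}q^{2-l}$.

Call each occurrence of a vector $h_i$ in $P$ a *leg*. By the moment–cumulant formula, $\mathbb E'[Pe^{z\cdot\xi}]$ equals $\exp(\sum_{i,a}F(z_iy_a))$ times a sum over partitions of the legs. Each block $V$ lies in one row $i$, carries a freely summed index $a_V$, and contributes

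$$F^{(|V|)}(z_iy_{a_V})=\sum_{l\ge0}\kappa_{|V|+l}\,(z_iy_{a_V})^l/l!.$$

Fix a partition and a power $l_V$ for each block. We claim that the corresponding coefficient is $O_\prec(\prod_V\rho^{\lceil l_V/2\rceil})$.

A block with $|V|=1$ and $l_V=0$ contributes zero. If $|V|=l_V=1$, sum over $a_V$ first. This produces either $\langle b,y\rangle/n\prec\rho$ or an entry of $Xy/n$, which is $O_\prec(\rho^2)$. The latter bound pays for both ends of the quadratic form if both are blocks of this kind. Every other block satisfies

$$|\kappa_{|V|+l_V}|\le Cn^{-1}q^{-(|V|-2)_+}\rho^{\lceil l_V/2\rceil}.$$

Now take absolute values, and bound $y$ and the vectors $b$ entrywise. The remaining quadratic forms are the edges of a multigraph on the remaining blocks. Loops contribute zero, because of the zero diagonals. Consider a connected component with $n_v$ vertices and $n_e$ edges.

If it is a tree, sum over leaves successively, using $n^{-1}\sum_{a'}|X_{aa'}|\prec1$. Otherwise delete $n_e-n_v$ edges so as to leave a connected graph with one cycle. The deletion costs $O_\prec(q^{2(n_e-n_v)})$, which is absorbed because $\sum_V(|V|-2)_+\ge2(n_e-n_v)$. Sum over leaves again. The remaining cycle has length $k\ge2$ and contributes

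$$n^{-k}\operatorname{Tr}(|X_1|\cdots|X_k|)\le\prod_{e=1}^k n^{-1}\|X_e\|_{\rm HS}\prec1,$$

where absolute values are entrywise. This proves the claim.

Next, $\sum_aF(zy_a)-z^2/2$ has no terms of degree below $3$. Its cubic coefficient is $O_\prec(\rho)$, and is $O_\prec(\rho^2)$ under (4). For $l\ge4$ the coefficient of $z^l$ is $O_\prec(q^{2-l})$, and $q^{2-l}\le\rho^{\lceil l/2\rceil}$. The bounds on $c_m$ follow by subadditivity of the ceiling.

For (5), note that $|\xi_i|\le n/q$, so we may cut off $g_i$ smoothly at $|v|\asymp n$ and use Fourier inversion. By admissibility, frequencies above $q^{1/8}$ contribute negligibly. The function $\sum c_mz^m$ is bounded by $n^C$ for $\max|z_i|\le q^{1/4}$. Hence its Taylor remainder of order $K$ is $O(n^Cq^{-K/8})$ for $\max|z_i|\le q^{1/8}$. Integrating the Taylor polynomial gives (5).

The last assertion follows from (5) and $\mathbb Eg_i^{(m_i)}(Z)\prec\rho^{\lceil(s_i-m_i)_+/2\rceil}$. $\square$

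Applying the lemma to high moments shows that every form, and every $\xi_i$, is $O_\prec(1)$.

#### 3.2.2 Joint distribution of finitely many entries

Define $\hat B=B/\omega^2$ and

$$w_i=\frac{1-2p}q\sum_aR_{aa}h_{ia},\qquad w_i'=\frac{1-p}q\sum_ah_{ia},\qquad \alpha_i=\frac{(1+w_i')^{-\beta}}{1-w_i}.$$

On $\mathcal E$, both $qw_i$ and $qw_i'$ are linear forms. We set $\alpha_i=1$ on the negligible event $|w_i|+|w_i'|>1/2$. The first approximation to $\tilde x_i$ is $\alpha_i\xi_i$, and these variables are conditionally independent.

To track the corrections we attach a parameter $\tau_i$ to each row. A *monomial* is a product of factors of the following kinds: a coefficient $O_\prec(1)$ determined by $(M,y)$, a power $\prod_i\tau_i^{k_i}$, variables $\xi_i$ and $\hat B_{ij}$, forms, and real powers of $1-w_i$ and $1+w_i'$. It is *balanced* if, for every $i$:

1. its degree in $\xi_i$ is at most $k_i$;
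2. the index $i$ occurs at most $k_i$ times in its $\hat B$ factors;
3. if $k_i=0$, no factor involves the index $i$.

Products of balanced monomials are balanced. A power series in $\tau$ is balanced if each of its terms is a finite sum of balanced monomials.

**Lemma 3** *Let $g_0,\dots,g_r$ be admissible and let $D>0$. Conditionally on $(M,y)\in\mathcal E$, w.o.p. the product $g_0(\Gamma(H))\prod_{i=1}^rg_i(\tilde x_i)$ equals, up to $O(n^{-D})$, a sum of a bounded number of terms*

$$\mathfrak m\big|_{\tau=(\omega,\dots,\omega)}\;\prod_{i=1}^rg_i^{(m_i)}(\alpha_i\xi_i). \tag{6}$$

*Here $\mathfrak m$ is a balanced monomial whose degree in $\xi_i$ is at most $k_i-m_i$.*

*Moreover, $(\tilde x_i)_{i\le r}=\Lambda\xi+O_\prec(\omega^2)$, where*
$$\Lambda=\operatorname{diag}\big((d_i/d)^{-\beta}\big)\Big(I-B-\tfrac{1-2p}{1-p}\operatorname{diag}(w_i')\Big)^{-1}.$$

*Proof: Step 1: the Schur complement.* Put $z=\mu+n^{-2/3}\sigma$ and $R(\sigma)=R(I+n^{-2/3}\sigma R)^{-1}$. With $\Delta=\operatorname{diag}(1-w_i)$, define $\mathcal D$ and $Y$ by

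$$\mathcal D(\sigma)=z-B-h^TR(\sigma)h=\Delta-\omega^2Y(\sigma).$$

We claim that each Taylor coefficient of $Y_{ij}(\sigma)-\hat B_{ij}$ is a sum of forms in rows $i,j$ and a constant $O_\prec(1)$. The matrices that occur are $X_l=\omega^{-2}n^{-2l/3}R^{l+1}$, and they satisfy $X_ly=0$.

For $l\ge1$, delocalization and $\Gamma(M)\prec1$ show that the entries of $X_l$ are $O_\prec(1)$. Since $R$ is positive semidefinite, the entries of $X_0$ are $O_\prec(\omega^{-2})$. Its squared row norms are $\omega^{-4}(R^2)_{aa}\prec n$. As $\omega^{-2}\le\min(q^2,n\rho^2)$, every $X_l$ satisfies the three bounds of Definition 2, with or without its diagonal.

When $i=j$, we treat the diagonal using the identity $h_{ia}^2=1/n+(1-2p)h_{ia}/q$. For $l\ge1$ it gives a constant and a linear form. For $l=0$ it gives $\sum_aR_{aa}h_{ia}^2=n^{-1}\operatorname{Tr}R+w_i$. The term $w_i$ is included in $\Delta$. The remaining constant is $\omega^{-2}(1+n^{-1}\operatorname{Tr}R-\mu)\prec1$, by Lemma 1. This proves the claim.

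Let $\gamma_k=n^{2/3}(\mu-\mu_k)$ and $\bar\sigma=\frac12\min(1,\gamma_2)$, so that $1/\bar\sigma\prec1$. For complex $|\sigma|\le\bar\sigma$,

$$|h_i^T(R(\sigma)-R)h_j|\le2n^{-2/3}\|Rh_i\|\|Rh_j\|\prec\omega^2 .$$

Hence $Y(\sigma)=\hat B+O_\prec(1)$ on this disc. Also $|\hat B_{ij}|\le1/\omega$.

*Step 2: a deformation.* Identify $\tau$ with the matrix $\operatorname{diag}(\tau_i)$, and put $e_n=n^{-1/3}\omega^{-2}\le1$. Define

$$\mathcal D_\tau=\Delta-\tau Y\tau,\qquad \phi_\tau=e_n\,\xi^T\tau\mathcal D_\tau^{-1}\tau\xi .$$

For complex $|\tau_i|\le\omega^{2/3}$ and $|\sigma|\le\bar\sigma$, we have $\tau Y\tau\prec\omega^{1/3}$ and $\phi_\tau\prec\omega^{4/3}$. By Rouché's theorem, the equation $\sigma=\phi_\tau(\sigma)$ has exactly one solution $\sigma_*(\tau)$ in the disc. It is analytic in $\tau$, real for real $\tau$, and $O_\prec(\omega^{4/3})$. Put $\zeta=\mathcal D_\tau(\sigma_*)^{-1}\xi$ and

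$$\tilde x_i(\tau)=\Big(1+w_i'+\frac{1-p}{q\omega}\,\tau_i^2\sum_j\tau_j\hat B_{ij}\Big)^{-\beta}\Big(1+e_n\tau_i^2\,\zeta^T\mathcal D_\tau'(\sigma_*)\zeta\Big)^{-1/2}\zeta_i, \tag{7}$$

$$\Gamma(\tau)=\sum_{k\ge2}(\gamma_k+\sigma_*)^{-2}-\partial_\sigma^2\log\Big[\det(\Delta^{-1}\mathcal D_\tau(\sigma))\,\frac{\sigma-\phi_\tau(\sigma)}{\sigma-\sigma_*}\Big]_{\sigma=\sigma_*}. \tag{8}$$

These functions are analytic and $O_\prec(1)$ on the polydisc $|\tau_i|\le\omega^{2/3}$.

At $\tau=(\omega,\dots,\omega)$ they equal $\tilde x_i$ and $\Gamma(H)$. Indeed, at that point $\mathcal D_\tau=\mathcal D$, and Schur's formula gives

$$\det(z-H)=\text{const}\cdot\prod_{k\ge2}(\sigma+\gamma_k)\cdot\det\mathcal D(\sigma)\cdot(\sigma-\phi_\tau(\sigma)).$$

Since $\lambda_1-\mu\prec1/n$, the root $\sigma_*$ corresponds to $\lambda_1$. Logarithmic differentiation then gives (8). Direct substitution shows that $(\zeta,\;y+R(\sigma_*)h\zeta)$ is an eigenvector for $\lambda_1$. Its squared norm is $n(1+n^{-1/3}\zeta^T\mathcal D'(\sigma_*)\zeta)$. Together with $d_i/d=1+w_i'+\frac{1-p}q\sum_jB_{ij}$, this gives (7).

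The approximation by $\Lambda\xi$ follows from (7), from $Y=\hat B+O_\prec(1)$, and from $w_i-\frac{1-2p}{1-p}w'_i\prec\rho/q\le\omega^2$. The last bound is Bernstein's inequality applied with $R_{aa}-1\prec\rho$.

*Step 3: Taylor expansion.* The Neumann series expresses $(\mathcal D_\tau^{-1}\xi)_i-\xi_i/\Delta_{ii}$ as a sum over paths of length $l\geq1$, with terms

$$\Delta_{ii}^{-1}(\tau_iY_{ij_1}\tau_{j_1})\Delta_{j_1j_1}^{-1}\cdots(\tau_{j_{l-1}}Y_{j_{l-1}j_l}\tau_{j_l})\Delta_{j_lj_l}^{-1}\,\xi_{j_l}.$$

Each coefficient in $\sigma$ of such a term is balanced and has degree at most $k_i-1$ in $\xi_i$. Similarly, the coefficients in $\sigma$ of $\phi_\tau$ and of $\log\det(\Delta^{-1}\mathcal D_\tau)$ are balanced, and they vanish at $\tau=0$.

Iterating $\sigma_*=\phi_\tau(\sigma_*)$ shows that $\sigma_*$ is balanced. So are $\tau_j\zeta_j$, $\zeta^T\mathcal D'_\tau\zeta=-(\tau\zeta)^TY'(\tau\zeta)$ and $\Gamma(\tau)$. The corrections in the first two factors of (7) both carry $\tau_i^2$. It follows that $\tilde x_i(\tau)-\alpha_i\xi_i$ is balanced, and that each of its monomials has degree at most $k_i-1$ in $\xi_i$.

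By the chain rule, the Taylor terms of $g_0(\Gamma(\tau))\prod_ig_i(\tilde x_i(\tau))$ at $\tau=0$ have the form (6). On the real segment $\tau=(t\omega,\dots,t\omega)$, $0\le t\le1$, Cauchy's estimate bounds the $K$-th derivatives in $t$ of (7) and (8) by $O_\prec(\omega^{K/3})$. The chain rule gives the same bound for the product. A large fixed $K$ makes the Taylor remainder $O(n^{-D})$. $\square$

We can now prove the factorization estimate. Put

$$\varepsilon_0=\varepsilon_1=\omega,\qquad\varepsilon_2=\omega^2,\qquad\varepsilon_4=\omega^2\rho .$$

For an admissible $g$, let $\nu(g)$ denote any deterministic number such that $\mathbb E'g(\alpha_i\xi_i)\prec\nu(g)$ for every fixed $r$.

**Proposition 1** *If $g_i$ is admissible of order $s_i\in\{0,1,2,4\}$, then*

$$\mathbb E\Big[\theta\prod_{i=1}^rg_i(\tilde x_i)\Big]\prec\prod_{i=1}^r\big(\nu(g_i)+\varepsilon_{s_i}\big). \tag{9}$$

*One may always take $\nu(g_i)=\rho^{\lceil s_i/2\rceil}$. For $g$ of order $s\in\{0,1,2,4\}$, on $\{\Gamma\le L\}$,*

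$$\frac1n\sum_{i=1}^ng(\tilde x_i)\prec n^{-1/2}+\nu(g)+\varepsilon_s . \tag{10}$$

*Proof:* Suppose first that all $s_i\le2$. Apply Lemma 3 with $g_0=\vartheta(\cdot/L)$, and take the conditional expectation of one term (6).

The matrix $\hat B$ is independent of $h$. Its entries are centered, and for $l\ge2$,
$$|\mathbb E\hat B_{ij}^l|\le n^{-1}q^{2-l}\omega^{-2l}\le\omega^{4-l}.$$
Thus $|\mathbb E\hat B_{ij}^l|\le\omega^{-(l-4)_+}$ for every $l$. Share this factor equally between $i$ and $j$. By property 2, the $\hat B$ factors contribute at most $\prod_i\omega^{-(k_i-4)_+/2}$. Multiplying by $\prod_i\omega^{k_i}$ gives at most $\prod_i\omega^{\min(k_i,4)}$.

By property 3, a row with $k_i=0$ is independent of all other factors. It contributes $O_\prec(\nu(g_i))$.

For a row with $k_i\ge1$, expand in $w_i,w_i'\prec1/q$ to high fixed order. A term of degree $l$ is $q^{-l}$ times $l$ linear forms times an admissible function of $\xi_i$. This function has order $(s_i-k_i-2l)_+$, because differentiating in $\alpha_i$ introduces one factor $\xi_i$ and one derivative. By Lemma 2, the row contributes in total

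$$O_\prec\big(\omega^{\min(k_i,4)}\rho^{\lceil(s_i-k_i)_+/2\rceil}\big). \tag{11}$$

This is $O_\prec(\varepsilon_{s_i})$, which proves (9). The same expansion applied to $g_i(\alpha_i\xi_i)$ justifies the stated choice of $\nu(g_i)$.

For (10), expand the $2k$-th absolute moment of the average, weighted by $\theta$. There are $O(n^{k+l/2})$ index tuples in which exactly $l$ indices occur only once. By (9), each contributes $O_\prec(n^{-2k}(\nu(g)+\varepsilon_s)^l)$. Markov's inequality gives (10).

Now apply (10) with $\beta=0$ to $v^3-3v$ and $v^4-3$, both of order $2$. Since $\sum_ix_i\prec\sqrt n$, we obtain on $\{\Gamma\le L\}$

$$n^{-1}\textstyle\sum_ix_i^3\prec\rho,\qquad n^{-1}\sum_ix_i^4-3\prec\rho .$$

We add the corresponding bounds for $y$ to $\mathcal E$. Then (4) holds, and the whole argument applies to order $4$ as well. For $s_i=4$ and $k_i=1,2,3,\ge4$, the bound (11) is respectively $\omega\rho^2$, $\omega^2\rho$, $\omega^3\rho$ and $\omega^4$. Each is at most $\varepsilon_4$. $\square$

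#### 3.2.3 The bias and the Gaussian term

**Lemma 4** *For every even admissible $g$,*
$$\mathbb E'g(\alpha_i\xi_i)=\mathbb Eg(Z)+\delta_\beta\,\mathbb Eg^{(4)}(Z)+O_\prec\big(q^{-2}|\mathbb Eg''(Z)|+\rho^3\big).$$

*Proof:* Drop the index $i$. Write $[g]_l=\mathbb Eg^{(l)}(Z)$ and $Sg(v)=vg'(v)$. Integration by parts gives $[Sg]_0=[g]_2$ and $[S^2g]_0=[Sg]_2=[g]_4+2[g]_2$.

We have $\log\alpha=W+W_2+O_\prec(q^{-3})$, where $W=w-\beta w'$ and $W_2=(w^2+\beta w'^2)/2$. Hence

$$g(\alpha\xi)=g(\xi)+(W+W_2)\,Sg(\xi)+\tfrac12W^2S^2g(\xi)+O_\prec(q^{-3}).$$

Here $W=q^{-1}\langle b,h\rangle$ with $b_a=1-\beta+O_\prec(\rho+p)$. Also $\kappa_3=(1-2p)/(nq)$, $\kappa_4=(1+O(p))/(nq^2)$, and $p/q^2\le2/n\le2\rho^3$.

Apply (5) to each term. All functions involved are even, so only even $m$ contribute. The bound $c_m\prec\rho^{\lceil m/2\rceil}$ gives the following, each up to an error $O_\prec(\rho^3)$:

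$$\begin{aligned}
\mathbb E'g(\xi)&=[g]_0+\frac{\kappa_4}{24}\sum_ay_a^4\,[g]_4=[g]_0+\frac{[g]_4}{8q^2},\\
\mathbb E'[W\,Sg(\xi)]&=\frac{\kappa_3}{2q}\sum_ab_ay_a^2\,[Sg]_2=\frac{1-\beta}{2q^2}[Sg]_2,\\
\tfrac12\mathbb E'[W^2S^2g(\xi)]&=\frac{\|b\|^2}{2nq^2}[S^2g]_0=\frac{(1-\beta)^2}{2q^2}[S^2g]_0,\\
\mathbb E'[W_2\,Sg(\xi)]&=O_\prec(q^{-2})\,[g]_2 .
\end{aligned}$$

The total coefficient of $[g]_4$ is

$$\frac{1+4(1-\beta)+4(1-\beta)^2}{8q^2}=\frac{(3-2\beta)^2}{8q^2}=\delta_\beta+O(1/n).\qquad\square$$

**Lemma 5** *On $\{\Gamma\le L\}$ we have $\varsigma\prec\omega^2$ and $T_1\prec1+\sqrt n\,\omega^2\rho$. Under Condition 2, $T_1\xrightarrow{\mathcal D}\mathcal N(0,1-3/\pi)$.*

*Proof:* The function $v^2-1$ has order $2$, and Lemma 4 allows $\nu=\omega^2$ for it. So (10) bounds $\varsigma$.

The function $g$ in (3) is even and admissible. The difference $|v|-f_\ell(v)$ is uniformly $O(1/\ell)$. Its Fourier transform is bounded and vanishes on $[-\ell,\ell]$, so its Gaussian integral against any fixed polynomial is negligible. Now

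$$\mathbb E|Z|=\mathbb E[|Z|(Z^2-1)]=-\mathbb E[|Z|(Z^4-6Z^2+3)]=\sqrt{2/\pi}.$$

Up to negligible errors, therefore, $[g]_0=\sqrt{2/\pi}\,\delta_\beta$, $[g]_2=0$ and $[g]_4=-\sqrt{2/\pi}$. Thus $g$ has order $4$, and Lemma 4 allows $\nu(g)=\rho^3\le\varepsilon_4$. The bound on $T_1$ follows from (10). We also have

$$v_n:=\mathbb Eg(Z)^2\to1-\frac2\pi-\frac1\pi=1-\frac3\pi .$$

Under Condition 2, $\sqrt n\,\omega^2\rho\le n^{-c}$. Expand $\mathbb E[\theta T_1^k]$ according to which indices coincide, and apply (9). After summation and normalization, an index occurring once contributes $O_\prec(n^{-c})$. An index occurring twice contributes $O_\prec(1)$, and one occurring more often contributes $O_\prec(n^{-1/2})$. Only pairings survive.

In a pairing, write $g^2=v_n+(g^2-v_n)$. The second summand has order $1$, so by (9) every product containing it is $O_\prec(\omega)$. Hence

$$\mathbb E[\theta T_1^k]=v_n^{k/2}\,\mathbb EZ^k\;\mathbb E\theta+o(1).$$

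Choose $L$ so that $\mathbb E\theta\to1$. The method of moments gives the CLT under the measure $\theta\,d\mathbb P/\mathbb E\theta$, and hence under $\mathbb P$. $\square$

#### 3.2.4 The nonsmooth part

It remains to control the corner of $|v|$ at the origin. The matrix entries are discrete, so we must rule out lattice structure in the eigenvector.

**Lemma 6** *For fixed $r$, $\mathbb E[\theta\exp(\mathrm i\sum_{i\le r}t_i\tilde x_i)]$ is negligible, uniformly for $\log n\le\max_i|t_i|\le2N$.*

*Proof:* Put $t_*=\max_i|t_i|$ and $\varphi_y(s)=(n-r)^{-1}\sum_ae^{\mathrm isy_a}$. We first prove the claim assuming that, on $\mathcal E$,

$$|\varphi_y(s)|\le1-c\min(1,s^2)\qquad\text{for }|s|\le Ct_*/q. \tag{12}$$

Fix $D$. By Lemma 3 and expansion in $w$, $w'$ and $B$, each of $\theta$, $\tilde x_i$ and $(\Lambda\xi)_i$ can be approximated w.o.p., to any fixed power of $n$, by a polynomial in the entries of $(h,B)$. These polynomials have bounded degree and polynomially bounded coefficients. Moreover,
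$$\sum_it_i(\tilde x_i-(\Lambda\xi)_i)\prec N\omega^2=\omega^{1/4}.$$
Expanding the exponential of this difference gives

$$\theta\,e^{\mathrm i\sum t_i\tilde x_i}=P(h,B)\,e^{\mathrm i(\Lambda^Tt)\cdot\xi}+O(n^{-D})\quad\text{w.o.p.},$$

where $P$ is another such polynomial.

The matrix $\Lambda$ depends only on $B$ and on the numbers $n_i$ of neighbours of $i$ outside $\{1,\dots,r\}$. Split the conditional expectation according to the values of $B$ and $(n_i)$, and according to the monomials of $P$. There are polynomially many pieces. We may assume $\|\Lambda-I\|\le1/2$, since this holds w.o.p.

In each piece $t'=\Lambda^Tt$ is fixed, and some coordinate satisfies $ct_*\le|t_i'|\le Ct_*$. Write the indicator of the value of $n_i$ as a Fourier integral over an angle $\gamma\in[0,2\pi]$. The monomial involves only boundedly many entries of $h_i$. The other entries contribute a factor of modulus

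$$\prod_a\big|1-p+pe^{\mathrm i(\gamma+t_i'y_a/q)}\big|\le C\exp\big(-cq^2(1-|\varphi_y(t_i'/q)|)\big)\le Ce^{-c\log^2n}.$$

This is negligible, so (12) implies the claim.

We verify (12) in two stages. Since $\|y\|_\infty\prec1$ and $\sum_ay_a\prec\sqrt n$, Taylor's formula gives the inequality in (12) for $|s|\le\omega^{1/6}$. As $1/q\le\omega$, the lemma is proved for $t_*\le C\omega^{-4/5}$, for any fixed $C$.

Use this case with $\beta=0$ to estimate $\varphi_x(s)=n^{-1}\sum_ie^{\mathrm isx_i}$. For $\log n\le|s|\le\omega^{-4/5}$, every term of $\mathbb E[\theta|\varphi_x(s)|^{2k}]$ in which some index occurs only once is negligible. Hence $\varphi_x(s)\prec n^{-1/2}$ on $\{\Gamma\le L\}$. For $|s|\le\log n$, the function $e^{\mathrm isv}-e^{-s^2/2}$ is admissible of order $1$. So (10) gives $\varphi_x(s)=e^{-s^2/2}+O_\prec(\omega)$.

Since $\varphi_x$ is $1$-Lipschitz, a union bound over a fine grid makes both estimates simultaneous in $s$. Apply them to $M$ and add them to $\mathcal E$. The inequality in (12) now holds for all $|s|\le\omega^{-4/5}$. This covers $t_*\le2N$, because $N/q\le\omega^{-3/4}$. $\square$

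**Lemma 7** *We have $\mathbb E[\theta T_2^2]\le C/\log^2n$ and $\mathbb E[\theta|T_3|]\le C\sqrt n\,N^{-2}\log n$.*

*Proof:* We can write $|v|-f_K(v)=K^{-1}e(Kv)$, where $e=|\cdot|-f_1$. This function is bounded and rapidly decreasing, with Fourier transform $-2(1-\hat\psi(t))/t^2$.

The Fourier transform of $f_N-f_\ell$ is therefore supported in $\ell\le|t|\le2N$ and has $L^1$-norm $O(1/\ell)$. The diagonal terms of $\mathbb E[\theta T_2^2]$ contribute $O(\ell^{-2})$. The off-diagonal terms are negligible, by Lemma 6 with $r=2$.

For $T_3$, use the majorant

$$|e(v)|\le\bar e(v):=C\Big(\frac{\sin^2v}{v^2}+\frac{\sin^2(v-1)}{(v-1)^2}\Big).$$

Its Fourier transform is bounded and supported in $[-2,2]$. Lemma 6 with $r=1$ gives

$$\mathbb E[\theta\,\bar e(N\tilde x_1)]\le\frac CN\int_{-2N}^{2N}\big|\mathbb E[\theta e^{\mathrm it\tilde x_1}]\big|\,dt\le\frac{C\log n}N .$$

Multiplying by $\sqrt n/N$ gives the second bound. $\square$

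This completes the proof of Theorem 1.

*Note:* The moment argument of Lemma 5 also applies with $\beta=0$ and $g(v)=v^4-6v^2+3-24\delta_0$. Under Conditions 1 and 2 it gives a CLT for the inverse participation ratio:

$$\sqrt n\,\Big(n\sum_iu_i^4-3-\frac{27}d\Big)\xrightarrow{\mathcal D}\mathcal N(0,24).$$

## 4 Numerical values

The coefficient of $\sqrt n/d$ in (2) is approximately $4.228$. The table evaluates this limit formula for a nominal level of $5\%$. The values are not simulation results.

| $\lim d/\sqrt n$ | $\infty$ | 10 | 5 | 2 | 1 | 0 |
|---|---|---|---|---|---|---|
| False alarm probability of the test in [1] | 0.05 | 0.11 | 0.21 | 0.68 | 0.995 | 1 |

The correction does not affect detection of strong, small subgraphs. Suppose the subgraph has $m=o(n)$ vertices and $u$ is within $o(1)$ of its normalized indicator vector, as in [1, Lemma 5]. Then $\chi\le\sqrt m+o(\sqrt n)$, while the calibrated threshold is $(1+o(1))\sqrt{2n/\pi}$. The algorithm with $\beta=0$ therefore still reports the subgraph.

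## 5 Conclusions and Future Work

For ER graphs of polynomial mean degree, the Haar calibration of the $L^1$-norm statistic is valid exactly when $p\gg n^{-1/2}$. For $p\ll n^{-1/2}$ the test reports an anomaly in almost every null graph, although individual eigenvector entries are still asymptotically Gaussian. Down to $p=n^{-2/3+\epsilon}$, the correct level is recovered either by shifting the mean or by dividing each entry by the $3/2$ power of its degree.

Three cases remain open. For $n^\epsilon\le d\le n^{1/3}$ we have found the leading bias but not the fluctuation law. Polylogarithmic degrees are outside the range of the eigenvalue estimates we use. Finally, the statistic of [2, 3] also involves bulk eigenvectors, for which removing a vertex is no longer a small perturbation.
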